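# ON THE NEGATIVE EIGENVALUES OF A REVERSIBLE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of a reversible Markov chain on $n$ states. We show that $\lambda_k\ge 2\lambda_{n+1-k}^2-1$ whenever $\lambda_{n+1-k}\le 0$. For every $k\ge2$ there are graphs on which equality holds. More generally, for $2\le j\le m$, the smallest constant $C$ such that $1-\lambda_j\le C(1+\lambda_{n+1-m})$ for all finite reversible chains is $2+2/\lfloor (m-1)/(j-1)\rfloor$. The argument also compares the Laplacian of a finite weighted graph with its signed and magnetic versions, and has consequences for simulation.

## 1. INTRODUCTION

Let $P$ be a transition matrix on a set $V$ of $n$ states, reversible with respect to a positive distribution $\pi$. Its eigenvalues are real:

$$1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge-1. \tag{1.1}$$

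Eigenvalues near $1$ describe functions which change slowly along the chain, and eigenvalues near $-1$ describe functions which nearly alternate in sign. Aldous [1] bounded the error of Markov chain simulation using only the upper end of the spectrum, through the relaxation time $\tau=1/(1-\lambda_2)$. He disposed of the lower end by discarding a Poisson number of initial steps. Making the chain lazy serves the same purpose.

These devices leave open what has been disposed of. Given the upper end of the spectrum, how many eigenvalues can lie near $-1$, and how near? The upper end alone cannot keep $\lambda_n$ away from $-1$, since an expander may be bipartite. We shall see that there is at most one such exception for each eigenvalue near $1$, and shall find the exact constants.

### 1.1. The Two Ends of the Spectrum

The simplest form of the answer pairs the $k$th eigenvalue from the top with the $k$th from the bottom:

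$$\lambda_k\ \ge\ 2\lambda_{n+1-k}^2-1\qquad\text{whenever }\lambda_{n+1-k}\le0. \tag{1.2}$$

In particular $1-\lambda_k\le4(1+\lambda_{n+1-k})$, with a constant which depends on neither $k$ nor $n$. For $k\ge2$, equality holds in Eq. (1.2) for the random walk on $k-1$ odd cycles of equal length joined at a vertex.

One may also compare different ranks. For $2\le j\le m\le n$ we shall prove

$$1-\lambda_j\ \le\ \Big(2+\frac2d\Big)(1+\lambda_{n+1-m}),\qquad d=\Big\lfloor\frac{m-1}{j-1}\Big\rfloor. \tag{1.3}$$

The constant is the best possible for every such pair $j,m$. For $m<j$ no constant will do.

### 1.2. Dominated Matrices

The matrix $-P$ comes from $P$ by changing the sign of every entry. It costs nothing to allow other signs, or complex phases. Say that a complex matrix $K$ is *dominated* by $P$ if

$$\pi(x)K(x,y)=\overline{\pi(y)K(y,x)},\qquad |K(x,y)|\le P(x,y)\qquad\text{for all }x,y. \tag{1.4}$$

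Write $\mu_1\ge\dots\ge\mu_n$ for its eigenvalues, which lie in $[-1,1]$. For $K=-P$ we have $\mu_m=-\lambda_{n+1-m}$.

Our main result, Theorem 4.1, compares $\lambda_j$ with $\mu_m$ for every dominated $K$. One consequence is that, on a finite graph, a magnetic field cannot reduce any eigenvalue of the Laplacian by more than a factor $4$. Applications to simulation are in Section 5.

## 2. EARLIER BOUNDS

Perron–Frobenius theory gives $\mu_1\le\lambda_1$, and shows that the multiplicity of the eigenvalue $-1$ of $P$ is at most that of $1$. The inequality $\mu_k\le\lambda_k$ is false for $k\ge2$, as odd cycles show for $k=2$. Three kinds of substitute are known.

The first goes through isoperimetry. Trevisan [11] related $1+\lambda_n$ to the existence of a nearly bipartite piece of the graph. Liu [8], building on the higher-order Cheeger inequalities of Lee *et al.* [7], did the same for $1+\lambda_{n+1-k}$ and $k$ disjoint pieces. Such pieces have small boundary, and one obtains

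$$1-\lambda_k=O\big(k^3\sqrt{1+\lambda_{n+1-k}}\,\big). \tag{2.1}$$

The second uses traces. If $K$ is dominated by $P$ then $\operatorname{tr}e^{tK}\le\operatorname{tr}e^{tP}$ for $t\ge0$. Comparisons of this kind transfer eigenvalue counting estimates from ordinary to magnetic Schrödinger operators, with a loss in the constants; see Frank [4].

The third is the closest to our work. Let $N_-(\mu)$ count the eigenvalues of $P$ which are at most $-\mu$, and let $N_+(\lambda)$ count those which are at least $\lambda$. Buhai *et al.* [3] took tensor squares of the vectors in a spectral embedding, and proved

$$N_+\Big(\frac{\mu^2-\eta}{1-\eta}\Big)\ \ge\ \eta^2N_-(\mu),\qquad 0<\mu,\eta<1. \tag{2.2}$$

This loses a fraction of the eigenvalues. To keep all $k$ of them one must take $1-\eta$ of order $1/k$, which gives $1-\lambda_k=O(k)\,(1+\lambda_{n+1-k})$.

In this notation our result reads

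$$N_+\Big(\frac{(d+1)\mu^2-1}{d}\Big)\ \ge\ \frac{N_-(\mu)}d,\qquad 0\le\mu\le1,\quad d=1,2,\dots. \tag{2.3}$$

Taking $d=\lceil1/\eta\rceil-1$ improves Eq. (2.2) for every $\eta$. At $\eta=\frac12$, for instance, the threshold is the same and the factor $\frac14$ becomes $1$. The difficulty is that an estimate which holds on average over $k$ eigenfunctions can afford to be wrong about a few of them. To lose none, we need an inequality which holds for every function at once.

## 3. CONSTRUCTION OF A MULTIPLIER

There are two ideas in the proof.

*Idea 1.* The product of two functions which nearly alternate in sign varies slowly. So we look for one function $\psi$ such that $f\mapsto f\bar\psi$ carries the top eigenfunctions of $K$ to slowly varying functions. This map is linear, so it will preserve dimension provided it is injective. For $d>1$ we allow $\psi$ to have $d$ components.

*Idea 2.* No fixed eigenfunction is an obvious choice for $\psi$, since it may vanish where another eigenfunction lives. Instead we let $\psi$ minimize a quartic energy. The second derivative at a minimum is a nonnegative quadratic form, and this is a statement about all $f$.

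The energy is of Ginzburg–Landau type, and the tensor square in it is the one used in [3]. Summing a second variation over a family of directions is a familiar device in geometry (Lawson and Simons [6]).

For functions on $V$ with values in $\mathbb C$, in $\mathbb C^d$, or in the $d\times d$ matrices, put

$$\langle F,F'\rangle=\sum_x\pi(x)\operatorname{tr}\big(F(x)^*F'(x)\big),$$

where $*$ is the conjugate transpose. The matrices $P$ and $K$ act on each entry separately, and both are self-adjoint. Write $K(x,y)=\sigma(x,y)P(x,y)$, with $\sigma=0$ where $P=0$. Then $\sigma(y,x)=\overline{\sigma(x,y)}$ and $|\sigma|\le1$.

**Proposition 3.1:** *Suppose $K$ is dominated by $P$ and $|\sigma(x,y)|<1$ for all $x,y$. Let $d\ge1$ be an integer, let $0<\mu<1$, and put $\lambda=\mu^2-(1-\mu^2)/d$. Then there exists $\psi=(\psi_1,\dots,\psi_d):V\to\mathbb C^d$ such that, for all $f:V\to\mathbb C$,*

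$$\sum_{a=1}^d\big\langle f\bar\psi_a,(P-\lambda)(f\bar\psi_a)\big\rangle\ \ge\ \frac{2(d+1)}{d+2}\,\mu\,\langle f,(K-\mu)f\rangle. \tag{3.1}$$

PROOF: Write $S(f)$ for the left side of Eq. (3.1), and put $U(f)=\mu\langle f,(K-\mu)f\rangle$. We shall use the relations

$$\mu^2-\lambda=\frac{1-\mu^2}{d}=\frac{1-\lambda}{d+1}. \tag{3.2}$$

Regard $\psi(x)$ as a column vector, and define

$$Q=\psi\psi^*-\frac{I}{d+1},\qquad J(\psi)=\tfrac14\langle Q,(P-\lambda)Q\rangle-\mu\langle\psi,(K-\mu)\psi\rangle. \tag{3.3}$$

Choose $\psi$ to minimize $J$ on the compact set $\{\psi:|\psi(x)|\le1\text{ for all }x\}$.

*Step 1: The derivatives of $J$.* By Eq. (3.2), the Hermitian matrix function $Z=(P-\lambda)Q$ is

$$Z=P(\psi\psi^*)-\lambda\psi\psi^*-(\mu^2-\lambda)I. \tag{3.4}$$

Let $\varphi:V\to\mathbb C^d$, let $Y=\varphi\psi^*$, and let $t$ be real. Replacing $\psi$ by $\psi+t\varphi$ replaces $Q$ by $Q+t(Y+Y^*)+t^2\varphi\varphi^*$. Hence

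$$J(\psi+t\varphi)=J(\psi)+t\operatorname{Re}\langle\varphi,G\rangle+t^2H(\varphi)+O(t^3), \tag{3.5}$$

where

$$\begin{aligned}G&=Z\psi-2\mu(K-\mu)\psi,\\ H(\varphi)&=\tfrac14\big\langle Y+Y^*,(P-\lambda)(Y+Y^*)\big\rangle+\tfrac12\langle\varphi,Z\varphi\rangle-\mu\langle\varphi,(K-\mu)\varphi\rangle.\end{aligned}$$

*Step 2: Three formulas.* Put

$$s=1-|\psi|^2,\qquad b=\mu^2-\lambda|\psi|^2,\qquad z=\operatorname{tr}Z,\qquad w(x,y)=\psi(y)^*\psi(x)-\mu\sigma(x,y).$$

Writing out $S$ and $U$ gives

$$S(f)-U(f)=\langle f,bf\rangle+\sum_{x,y}\pi(x)P(x,y)\,w(x,y)\,\overline{f(x)}f(y). \tag{3.6}$$

Taking the trace in Eq. (3.4) gives

$$z=P|\psi|^2-\lambda|\psi|^2-(1-\mu^2)=b-Ps. \tag{3.7}$$

Finally, expand $|w|^2$ and use $|\sigma|<1$. With every function on the right evaluated at $x$,

$$\begin{aligned}\sum_yP(x,y)|w(x,y)|^2&<\psi^*\,P(\psi\psi^*)\,\psi-2\mu\operatorname{Re}\big(\psi^*K\psi\big)+\mu^2\\ &=\operatorname{Re}(\psi^*G)+\lambda|\psi|^4-(\mu^2+\lambda)|\psi|^2+\mu^2\qquad\text{by (3.4)}\\ &=\operatorname{Re}(\psi^*G)+sb.\end{aligned} \tag{3.8}$$

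*Step 3: The minimum is interior.* Suppose $|\psi(x)|=1$ for some $x$. Then $s(x)=0$, so Eq. (3.8) shows that $\operatorname{Re}(\psi(x)^*G(x))>0$. By Eq. (3.5), shrinking $\psi(x)$ slightly would decrease $J$, which is impossible. So $s>0$ everywhere. It follows that $G=0$ and that $H(\varphi)\ge0$ for all $\varphi$. Equation (3.8) now gives

$$\sum_yP(x,y)|w(x,y)|^2\le s(x)b(x). \tag{3.9}$$

*Step 4: A lower bound from the first derivative.* By the inequality of arithmetic and geometric means,

$$\operatorname{Re}\big(w(x,y)\overline{f(x)}f(y)\big)\ \ge\ -\frac12\left(\frac{|w(x,y)|^2|f(x)|^2}{s(x)}+s(x)|f(y)|^2\right).$$

Multiply by $\pi(x)P(x,y)$ and sum. Using Eq. (3.9) for the first term and reversibility for the second, we find that the double sum in Eq. (3.6) is at least $-\frac12\langle f,(b+Ps)f\rangle$. So by Eq. (3.7),

$$S(f)-U(f)\ \ge\ \tfrac12\langle f,zf\rangle. \tag{3.10}$$

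*Step 5: A lower bound from the second derivative.* Take $\varphi=fe_a$, where $e_a$ is the $a$th coordinate vector. The only nonzero row of $Y$ is $(f\bar\psi_1,\dots,f\bar\psi_d)$, and $P$ is real. So

$$\langle Y,(P-\lambda)Y\rangle=\langle Y^*,(P-\lambda)Y^*\rangle=S(f).$$

Replacing $\varphi$ by $i\varphi$ turns $Y+Y^*$ into $i(Y-Y^*)$, and leaves the last two terms of $H$ unchanged. The parallelogram law therefore gives

$$0\le\tfrac12\big(H(\varphi)+H(i\varphi)\big)=\tfrac12S(f)+\tfrac12\langle f,Z_{aa}f\rangle-U(f).$$

Summing over $a$,

$$\tfrac d2\,S(f)-d\,U(f)\ \ge\ -\tfrac12\langle f,zf\rangle. \tag{3.11}$$

We know nothing about the sign of $z$, but it cancels when Eqs. (3.10) and (3.11) are added. What remains is $(1+d/2)S(f)\ge(d+1)U(f)$, which is Eq. (3.1). ∎

## 4. COMPARISON OF EIGENVALUES

**THEOREM 4.1:** *Let $P$ be a reversible transition matrix on $n$ states, not necessarily irreducible, and let $K$ be dominated by $P$. Let $d,j,m$ be positive integers with $d(j-1)<m\le n$. If $\mu_m\ge0$, then*

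$$\lambda_j\ \ge\ \mu_m^2-\frac{1-\mu_m^2}{d}. \tag{4.1}$$

*Whatever the sign of $\mu_m$,*

$$1-\lambda_j\ \le\ \Big(2+\frac2d\Big)(1-\mu_m). \tag{4.2}$$

PROOF: To prove Eq. (4.1), consider for $0<\epsilon<1$ the matrices

$$P_\epsilon=(1-\epsilon)P+\epsilon I,\qquad K_\epsilon=(1-\epsilon)\{(1-\epsilon)K+\epsilon I\}.$$

We have $|K_\epsilon|\le(1-\epsilon)P_\epsilon$ entrywise, and the $m$th eigenvalue of $K_\epsilon$ is positive. Since eigenvalues are continuous in $\epsilon$, we may suppose that $|\sigma|<1$ and $\mu_m>0$.

Fix $0<\mu<\mu_m$, and take $\lambda$ and $\psi$ from Proposition 3.1. Let $E$ be the span of the top $m$ eigenfunctions of $K$. For nonzero $f\in E$ the right side of Eq. (3.1) is strictly positive. So the linear map

$$f\mapsto(f\bar\psi_1,\dots,f\bar\psi_d)$$

is injective on $E$, and the direct sum of $d$ copies of $P-\lambda$ is positive definite on its image. That direct sum must have at least $m$ positive eigenvalues. Thus

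$$d\cdot\#\{i:\lambda_i>\lambda\}\ \ge\ m\ >\ d(j-1),$$

and so $\lambda_j>\lambda$. Letting $\mu$ increase to $\mu_m$ gives Eq. (4.1).

If $\mu_m\ge0$, then Eq. (4.1) says $1-\lambda_j\le(1+1/d)(1-\mu_m^2)$, which implies Eq. (4.2). If $\mu_m<0$, then Eq. (4.2) follows from $\lambda_j\ge-1$. ∎

Taking $K=-P$ gives Eqs. (1.2) and (1.3). It also gives Eq. (2.3), on choosing $m=N_-(\mu)$ and $j=\lceil m/d\rceil$ when $m\ge1$.

Now take symmetric weights $c(x,y)\ge0$ and phases with $|\sigma(x,y)|=1$ and $\sigma(y,x)=\overline{\sigma(x,y)}$. The magnetic Laplacian is

$$L^\sigma f(x)=\frac1{\pi(x)}\sum_yc(x,y)\big(f(x)-\sigma(x,y)f(y)\big).$$

The ordinary Laplacian $L$ is the case $\sigma\equiv1$, and the signless Laplacian is the case $\sigma\equiv-1$. Write $\nu_k$ for the $k$th smallest eigenvalue.

**COROLLARY 4.1:** *If $d,j,m$ are as in Theorem 4.1, then $\nu_j(L)\le(2+2/d)\,\nu_m(L^\sigma)$. In particular*

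$$\nu_k(L)\le4\,\nu_k(L^\sigma),\qquad1\le k\le n. \tag{4.3}$$

PROOF: For small $\epsilon>0$, the matrix $I-\epsilon L$ is a reversible transition matrix which dominates $I-\epsilon L^\sigma$. Apply Eq. (4.2). ∎

We turn to sharpness.

*Example 4.1:* Let $k\ge2$ and let $q\ge3$ be odd. Join $k-1$ cycles of length $q$ at a common vertex, so that $n=1+(k-1)(q-1)$, and let $P$ be the simple random walk. Label each cycle $0,1,\dots,q$, where $0$ and $q$ both denote the common vertex.

For $1\le l\le q-1$, consider the function equal to $a_r\sin(\pi lx/q)$ at position $x$ of the $r$th cycle. It satisfies the eigenvalue equation for $\cos(\pi l/q)$ away from the common vertex. At that vertex the equation is automatic if $l$ is even, and requires $\sum a_r=0$ if $l$ is odd. For even $l$, including $l=0$, the function equal to $\cos(\pi lx/q)$ on every cycle is a further eigenfunction.

So $\cos(\pi l/q)$ has multiplicity $1$ for $l=0$, multiplicity $k-2$ for odd $l$, and multiplicity $k$ for even $l\ge2$. These multiplicities add up to $n$. Hence

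$$\lambda_k=\cos(2\pi/q),\qquad\lambda_{n+1-k}=-\cos(\pi/q),$$

and Eq. (1.2) is an equality.

**Proposition 4.1:** *Let $j\ge2$ and $m\ge1$. Let $C(j,m)$ be the smallest constant such that $1-\lambda_j\le C(1+\lambda_{n+1-m})$ for every irreducible reversible chain on $n\ge\max(j,m)$ states. Then*

$$C(j,m)=2+\frac{2}{\lfloor(m-1)/(j-1)\rfloor}\quad\text{if }m\ge j,\qquad C(j,m)=\infty\quad\text{if }m<j.$$

PROOF: Any reversible $P$ is a limit of irreducible ones, obtained by mixing in a small probability of an independent draw from $\pi$. So we may use reducible examples.

If $m<j$, take the walk on $m$ disjoint copies of a connected bipartite graph with at least $j$ vertices. Then $\lambda_{n+1-m}=-1$, whereas $\lambda_j<1$.

Suppose $m\ge j$, and put $d=\lfloor(m-1)/(j-1)\rfloor$, so that $m\le(d+1)(j-1)$. The upper bound is Eq. (1.3). For the lower bound, consider the following chain on $j-1$ disjoint copies of the sphere $S^d$. One step consists of running the diffusion generated by the Laplacian for time $t$, and then jumping to the antipodal point. The transition operator $R$ is compact and self-adjoint. On spherical harmonics of degree $l$ it acts as

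$$(-1)^l\exp\{-t\,l(l+d-1)\}.$$

Its $j$th largest eigenvalue is therefore $e^{-2(d+1)t}$. Its smallest eigenvalue is $-e^{-dt}$, with multiplicity $(d+1)(j-1)\ge m$.

Partition the spheres into finitely many cells of positive measure, and let $\Pi$ be the operator which averages over cells. On functions constant on cells, $\Pi R\Pi$ is a finite reversible transition matrix, and on their orthogonal complement it is zero. As the mesh tends to zero, $\Pi\to I$ strongly. Since $R$ is compact, $\Pi R\Pi\to R$ in norm. So the $j$th largest and $m$th smallest eigenvalues of the finite chains converge to the two nonzero values above. Thus

$$C(j,m)\ \ge\ \frac{1-e^{-2(d+1)t}}{1-e^{-dt}},$$

and the right side tends to $2+2/d$ as $t\to0$. ∎

## 5. CONSEQUENCES FOR SIMULATION

In this section $(X_t)$ is an irreducible reversible chain on $n\ge2$ states. Let $\phi_1\equiv1,\phi_2,\dots,\phi_n$ be real orthonormal eigenfunctions of $P$.

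Negative eigenvalues can help a simulation. For the stationary chain and a real function $h$ of mean zero, the usual spectral calculation (see [1], Section 4) gives

$$v(h)\equiv\lim_{N\to\infty}N\operatorname{var}\Big(N^{-1}\sum_{t=1}^Nh(X_t)\Big)=\sum_{i\ge2}\frac{1+\lambda_i}{1-\lambda_i}\langle h,\phi_i\rangle^2. \tag{5.1}$$

Independent sampling has $v(h)=\langle h,h\rangle$, and an eigenvalue near $-1$ does far better. A large gain for one function can be free. Each further function must be paid for.

**COROLLARY 5.1:** *Let $k\ge2$ and $0<\epsilon\le1$. Suppose $v(h)\le\epsilon\langle h,h\rangle$ on some $k$-dimensional space of mean-zero functions. Then there is a $(k-1)$-dimensional space of mean-zero functions on which*

$$v(h)\ \ge\ \frac{(1-\epsilon)^2}{4\epsilon}\,\langle h,h\rangle.$$

PROOF: Put $\mu=(1-\epsilon)/(1+\epsilon)$. By Eq. (5.1) and the minimax principle, $\lambda_{n+1-k}\le-\mu$. So $\lambda_k\ge2\mu^2-1$ by Eq. (1.2). On the span of $\phi_2,\dots,\phi_k$, the ratio $v(h)/\langle h,h\rangle$ is then at least $\mu^2/(1-\mu^2)=(1-\epsilon)^2/(4\epsilon)$. ∎

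Example 4.1 attains this bound, with $\epsilon=\tan^2(\pi/2q)$.

We now return to the Poisson delay. Put

$$\theta=\sqrt{(1+\lambda_2)/2}=\sqrt{1-1/(2\tau)}\ \le\ e^{-1/(4\tau)}.$$

If $\lambda_2\ge0$ then $\lambda_2\le\theta$. Together with the case $k=2$ of Eq. (1.2), this shows that

$$|\lambda_i|\le\theta\qquad\text{for }2\le i\le n-1. \tag{5.2}$$

So only $\lambda_n$ escapes the control of $\tau$, and a single eigenvalue can be removed by a single coin toss. The bias of the coin depends on $\lambda_n$.

**COROLLARY 5.2:** *Let $\beta=\max(-\lambda_n,0)$, let $\pi_*=\min\pi(x)$, and let $N_0\ge1$ be an integer. Independently of the chain, let $T=N_0$ with probability $\beta/(1+\beta)$, and $T=N_0+1$ otherwise. Then for all $x,y$,*

$$\left|\frac{\Pr(X_T=y\mid X_0=x)}{\pi(y)}-1\right|\ \le\ \pi_*^{-1}e^{-N_0/(4\tau)}. \tag{5.3}$$

PROOF: The quantity inside the absolute value is

$$\sum_{i\ge2}\lambda_i^{N_0}\,\frac{\beta+\lambda_i}{1+\beta}\,\phi_i(x)\phi_i(y).$$

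The last term vanishes if $\lambda_n<0$, and otherwise $0\le\lambda_n\le\theta$. By Eq. (5.2), every coefficient therefore has modulus at most $\theta^{N_0}$. Finally, $\sum_i|\phi_i(x)\phi_i(y)|\le(\pi(x)\pi(y))^{-1/2}$ by the Cauchy–Schwarz inequality. ∎

Conditioning on $X_T$ now gives an analogue of Proposition 4.2 of [1]. From any start, the mean-square error of an average begun after time $T$ is at most $1+\pi_*^{-1}e^{-N_0/(4\tau)}$ times its stationary value. Averaging two consecutive times with equal weights has been studied, for total variation mixing, by Peres and Sousi [10] and Hermon and Peres [5].

With symmetry, the last eigenvalue is controlled too.

**COROLLARY 5.3:** *For the simple random walk on a finite, connected, nonbipartite, vertex-transitive simple graph of degree $r$,*

$$1+\lambda_n\ \ge\ \min\Big(\frac2r,\ 1-\theta\Big)\ \ge\ \min\Big(\frac2r,\ \frac1{4\tau}\Big). \tag{5.4}$$

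PROOF: If $\lambda_n$ is a multiple eigenvalue, use Eq. (5.2). If it is simple, every automorphism sends $\phi_n$ to $\pm\phi_n$, so $|\phi_n|$ is constant. The eigenvalue equation then says that $\lambda_n=-1+2u/r$, where every vertex has exactly $u$ neighbors of its own sign. Since the graph is not bipartite, $u\ge1$. For the second inequality, note that $1-\theta\ge(1-\theta^2)/2=1/(4\tau)$. ∎

Odd cycles attain the term $1-\theta$. The term $2/r$ is attained by a large complete bipartite graph, with equal sides of even size, after a perfect matching is added inside each side. Earlier lower bounds on $1+\lambda_n$ for Cayley graphs, in terms of expansion, are due to Biswas [2] and Moorman *et al.* [9].

Corollaries 5.2 and 5.3 use only the case $j=m=2$. There Eq. (2.2) would give bounds of the same order, and the gain is in the constant.

## 6. MISCELLANEOUS REMARKS

i. Theorem 4.1 has a form with no probability in it. Let $A$ be a symmetric matrix with nonnegative entries and spectral radius $\rho>0$. Let $B$ be Hermitian, with $|B|\le A$ entrywise. If $d(j-1)<m$ and $\lambda_m(B)\ge0$, then

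$$\lambda_j(A)\ \ge\ \frac{(d+1)\lambda_m(B)^2-\rho^2}{d\rho}.$$

By continuity we may suppose that $A$ has positive entries. Let $g$ be its Perron vector, and apply the theorem to $P(x,y)=A(x,y)g(y)/(\rho g(x))$ and $K(x,y)=B(x,y)g(y)/(\rho g(x))$. Taking $B=-A$ covers adjacency matrices of irregular graphs.

ii. The new eigenvalues of a two-fold cover of a graph are those of a signed version of the graph. So Eq. (4.3) says that the $k$th new Laplacian eigenvalue is at least a quarter of the $k$th old one, for every $k$ and every two-fold cover.

iii. The constants in the linear bound (4.2) are optimal in the sense of Proposition 4.1. We do not claim that the quadratic bound (4.1) is attained for every value of $\mu_m$. Finding the exact set of possible pairs $(\lambda_j,\lambda_{n+1-m})$ is left open.

iv. Step 4 of Proposition 3.1 uses the fact that $s(x)$ is a scalar. We do not know the corresponding result when the phases $\sigma(x,y)$ are replaced by unitary matrices.
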